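# When Does Aliasing Help? The Minimal Sensing Time of Sub-Nyquist Cyclostationary Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio must detect a weak transmission at an unknown carrier, in noise of unknown spectrum, from few samples. We study how long this takes in the limit of low signal to noise ratio (SNR). The setting is one pulse-amplitude modulated transmission with a single cyclic feature, stationary Gaussian noise, and any nonadaptive linear sampler whose average rate is a fraction $D$ of the Nyquist rate. For real symbols and a flat pulse spectrum, we bound the sensing time from both sides for every $D$ and every peak constraint on the noise spectrum. The bounds coincide up to the rounding of a number of channels, and they show how much a receiver should alias. For general pulses we solve the two extreme cases exactly. If the noise spectrum lies below a white level, sub-Nyquist sampling multiplies the sensing time by $1/D$, whereas the best fixed multichannel converter multiplies it by $1/D^2$. If only the noise power is bounded, uniform sampling at the bandwidth of the transmission matches the worst-case sensing time of Nyquist sampling. The noise spectrum may be arbitrarily irregular.

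## I. Introduction

Spectrum sensing at low SNR is limited by uncertainty about the noise. An energy detector cannot distinguish a weak transmission from a small rise in the noise level [1]. Cyclostationary detectors [2] look instead for correlation between distinct frequencies, which modulation creates and stationary noise lacks. Tests of this kind for noise of unknown color are developed in [3]–[5].

A cognitive radio also has to monitor a very wide band. Multicoset sampling [6] and the modulated wideband converter (MWC) [7] lower the sampling rate by deliberately aliasing the spectrum. Cyclic features can be recovered from compressed samples [8], [9], and compression limits for stationary covariances are known [10]. The closest work to ours is that of Cohen and Eldar [11]. They give rates that suffice to identify the cyclic spectrum from exact correlations, and they observe in simulations that cyclostationary detection loses little by sampling below Nyquist.

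Aliasing, however, folds noise onto the signal [12], [13], and identifiability does not measure the resulting cost. A receiver pays this cost in sensing time. The results above do not say how much time a given rate requires, or whether an aliasing front-end is better than one that examines each part of the spectrum briefly.

We address these questions for one weak transmission in stationary Gaussian noise, over all nonadaptive linear samplers of a given average rate. As the SNR $\gamma$ tends to zero, the minimal sensing time is a constant $\tau$ times $\gamma^{-2}\ln(1/\gamma^2)$. Our contributions concern $\tau$.

- **Tradeoff between rate and time.** For real symbols and a flat spectrum, we find $\tau$ up to a rounding, for every rate and every peak constraint on the noise. Avoiding aliasing is optimal while the permitted noise peak is within about 3 dB of the permitted average. Beyond that, the optimal amount of aliasing grows with the peak.
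- **Exact cost of noise folding.** For noise below a white level, the best sampler loses a factor $1/D$. The best fixed converter of multicoset or MWC type loses $1/D^2$.
- **No loss in worst-case noise.** Under a power constraint alone, one uniform channel at the bandwidth of the transmission is as good as Nyquist sampling.
- **A detector for all stationary Gaussian noises.** One blind detector attains all our upper bounds. Fine structure in the noise spectrum does not impair it to first order.

Our information measure is the classical deflection of a single-cycle detector [2]. The logarithm is the usual price of searching for an unknown frequency; see, e.g., [14]. Least favorable spectra are a standard theme of robust detection [15], and our lower bounds use the truncated second moment method [16]. The detector combines minimum variance weighting [17] with a weak regularity argument in the style of [18], [19]. It establishes a limit, and we do not claim that it is computationally efficient.

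Section II gives the model, and Section III defines the samplers and states the main results. Section IV constructs the detector. Section V proves the bounds, and Section VI evaluates them.

## II. Cyclostationary Model

### A. Signal and Noise

We use the complex envelope of the monitored band and take its Nyquist rate to be $1$. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $e(f)=e^{j2\pi f}$. The Nyquist record over the sensing time $T$ is
$$
x[t]=v[t]\quad\text{or}\quad x[t]=\sqrt\gamma\,s[t]+v[t],\qquad 1\le t\le T,
$$
according as the transmission is absent or present.

The noise $v$ is a zero-mean proper stationary Gaussian process, independent of $s$. Its spectral measure is $\mu$, and $S$ is the density of the absolutely continuous part of $\mu$. The class $\mathcal N_\infty$ contains all noises with $\mu(\mathbb T)\le1$. For $1\le L<\infty$, the class $\mathcal N_L$ contains those which are also absolutely continuous with $S\le L$. Some assumption beyond stationarity is necessary, since a transmission with uniformly random phase and delay is itself stationary.

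The transmission is
$$
s[t]=e(f_ct+\theta)\,R^{-1/2}\sum_k a_k\,g(t-t_0-k/R).
$$
The Fourier transform $G$ of the pulse has bounded variation, vanishes outside $[-B/2,B/2]$, and satisfies $\int|G|^2=1$. We take $B=1/N$ for an integer $N\ge2$. The symbols are i.i.d., have zero mean and unit power, and are bounded or Gaussian. We consider two types.

- *Type A:* real symbols and $R=B$. This includes double-sideband AM, and BPSK without excess bandwidth.
- *Type Q:* $\mathbb E a_k^2=0$ and $R\in[R_0,R_1]$, where $B/2\le R_0<R_1<B$. This includes QPSK and QAM with excess bandwidth.

A *family* is specified by a type and a set of pulses and symbol laws, with common bounds on the variation and on the bounded symbols. The parameters $f_c,\theta,t_0$, and $R$ for type Q, range over all their values. The *flat family* has type A and $G=B^{-1/2}1_{[-B/2,B/2]}$.

### B. Cyclic Spectrum

An *ordinary line* $(\alpha,c)$ is a term $\int c(f)e(ft-(f-\alpha)u)\,df$ of $\mathbb E\,s[t]\overline{s[u]}$. A *conjugate line* is a term $\int c(f)e(ft+(\alpha-f)u)\,df$ of $\mathbb E\,s[t]s[u]$. A line correlates $f$ with its partner $\pi f$, which is $f-\alpha$ or $\alpha-f$, respectively. We call $\alpha$ its cyclic frequency.

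By Poisson summation, both types have the ordinary line $(0,|G(\cdot-f_c)|^2)$. Type A has one further line, which is conjugate:
$$
\alpha=2f_c,\qquad c(f_c+f)=e(2\theta)G(f)G(-f).
$$
Type Q has the ordinary line
$$
\alpha=R,\qquad c(f_c+f)=e(-Rt_0)G(f)\overline{G(f-R)},
$$
and its adjoint at $-R$.

Put $F=(f_c,f_c+B/2)$ for type A and $F=(f_c+R-B/2,f_c+B/2)$ for type Q. Then $F$ and $\pi F$ are disjoint parts of the occupied band, and the adjoint line is supported on $\pi F$. Define
$$
I_2=\inf\int_F|c|^2,\qquad I_{2/3}=4\inf\Big(\int_F|c|^{2/3}\Big)^3,
$$
with infima over the family. We assume that they are positive. For the flat family, $I_2=1/(2B)$ and $I_{2/3}=B/2$.

### C. Goal

We require the probabilities of false alarm and of missed detection to vanish as $\gamma\to0$, uniformly over the family and the noise class. We seek the shortest sensing time that permits this.

## III. Sub-Nyquist Sampling

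### A. Samplers

A *sampler of rate* $D\in(0,1]$ is a real-linear map from the record to at most $2DT$ real numbers. It may be random, provided that it is independent of $x$ and known to the detector. Thus $D$ is an average rate, and the sampler is nonadaptive.

A *fixed $M$-channel converter* has $D=M/N$. For $T$ a multiple of $N$, let $\mathbf x(f)$ collect the DFT coefficients of the record at $f+kB$, $0\le k<N$. The converter returns $\mathbf A\mathbf x(f)$ for each DFT frequency $f\in[0,B)$, with one $M\times N$ matrix $\mathbf A$. This is the finite-record form of the multicoset and MWC model used in [11].

Let $\Lambda=\ln(1/\gamma^2)$. We define $\tau(D,L)$ as the infimum of the numbers $\kappa$ for which the goal can be met over $\mathcal N_L$, at rate $D$, with $T\le\kappa\Lambda/\gamma^2$.

### B. Minimal Sensing Time

For $1\le L\le N$, set
$$
b=\frac{1-LB}{1-B},\qquad \varphi(p)=\frac{p}{b+(L-b)p},\qquad \Psi(p)=\min\Big(1,\frac Dp\Big)\varphi(p)^2 .
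$$
A noise of unit power with level $L$ on the occupied band has average level $b$ elsewhere. Sampling at instantaneous rate $p$ raises the level in the band to $L+(1/p-1)b=1/\varphi(p)$. This rate can be sustained for a fraction $\min(1,D/p)$ of the time.

**Theorem 1.** *For the flat family, $0<D\le1$ and $1\le L\le N$,*
$$
\max_{p\in\{B,2B,\dots,1\}}\Psi(p)\ \le\ \frac{2B}{\tau(D,L)}\ \le\ \max_{B\le p\le1}\Psi(p). \tag{1}
$$
*For $N\le L\le\infty$, $\tau(D,L)=2/\min(D,B)$.*

The ratio $\varphi(p)^2/p$ increases up to
$$
p^*=\frac b{L-b}=\frac{1-LB}{L-1}
$$
and decreases afterwards, with $p^*=\infty$ when $L=1$. The right side of (1) is therefore attained at $p^\circ=\min(1,\max(B,D,p^*))$. The two bounds agree when $p^\circ$ is a multiple of $B$. Rounding $p^\circ$ upwards shows that their ratio never exceeds $1+B/p^\circ$. In particular,
$$
\tau(D,L)=\begin{cases}
2BL^2/D, & L\le 2/(1+B),\\
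8Bb(L-b)/D, & D<p^*<1,\ \ p^*\in B\mathbb Z,\\
2B\big(L+(1/D-1)b\big)^2, & p^*\le D,\ \ D\in B\mathbb Z.
\end{cases}
$$
The optimal sampler constructed below does not alias in the first case. In the second it aliases partially and operates part of the time. In the third it operates continuously at rate $D$.

**Theorem 2.** *For every family of type A or Q, the following hold.*

1. *$\tau(D,1)=1/(DI_2)$ for $0<D\le1$.*
2. *If $L=1$ and only fixed $M$-channel converters are allowed, the optimal constant is $1/(D^2I_2)$. Every multicoset pattern attains it.*
3. *$\tau(D,\infty)=1/I_{2/3}$ for $B\le D\le1$. The uniform samples $x[Nt]$ attain it.*

## IV. Detection in Arbitrary Stationary Gaussian Noise

The usual cyclic periodogram does not have the variance that the coarse noise spectrum suggests. For example, let $v$ be white noise repeated with period $n/k$. This process is stationary, and its spectral measure tends weakly to that of white noise. Yet at $n/k$ cyclic frequencies, $\sum_{t\le n}v[t]^2e(-\alpha t)$ has $k$ times its white noise variance. We show that a suitable detector does not suffer from such structure.

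### A. Detection Guarantee

Call $s$ *$K$-regular* if it has the following two properties.

- It is the image of independent zero-mean symbols under a linear map of $\ell^2$ operator norm at most $K$. The symbols are all bounded by $K$, or all Gaussian with power at most $K$.
- Its second-order statistics consist of at most $K$ lines, each with $|c|\le K$.

The signals of Section II are regular, and remain so after finite impulse response (FIR) filtering and decimation.

**Theorem 3.** *There is a sequence of randomized detectors, depending only on the record length $n$, each of which returns a list of ordinary and conjugate cyclic frequencies. For every fixed $K$, they have the following properties when $x=\sqrt\gamma s+v$, with $s$ $K$-regular, $v\in\mathcal N_\infty$ and $\gamma^2n\le K\ln n$.*

1. *With probability tending uniformly to one, every listed frequency is within $(\ln n)/n$ of the cyclic frequency of a line of $s$ of the same kind. In particular, the list is empty if $s=0$.*
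2. *Suppose that $\gamma^2n/\ln n\to\kappa$, that the noise measures converge weakly to $\mu$, and that the lines converge, their densities in $L^2$. Let $(\alpha,c)$ be one limiting line and $F$ an open set disjoint from $\pi F$. Suppose that all other limiting lines of the same kind and cyclic frequency vanish on $F$. If*
$$
\kappa\int_F\frac{|c(f)|^2}{S(f)S(\pi f)}\,df>1, \tag{2}
$$
*then, with probability tending to one, the list contains a point within $1/n$ of the cyclic frequency of the corresponding line of $s$.*

In (2), $S$ belongs to the limit $\mu$, and $0/0=0$. Besides the inequalities of Hoeffding and Bernstein, the proof uses three known facts.

- **(F1)** For jointly Gaussian vectors $X,Y$ and Lipschitz functions $f,g$, we have $|\operatorname{Cov}(f(X),g(Y))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\|\operatorname{Cov}(X,Y)\|$. This follows from the covariance identity in [20].
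- **(F2)** Two centered Gaussian laws with covariances $\mathbf\Sigma_1,\mathbf\Sigma_2\succeq\eta\mathbf I$ have total variation distance $O(\|\mathbf\Sigma_1-\mathbf\Sigma_2\|_F/\eta)$ [21].
- **(F3)** A convex Lipschitz function of independent bounded or Gaussian symbols has sub-Gaussian deviations, with constants independent of the number of symbols [22].

### B. A Regularity Lemma

The covariance of the noise cannot be learned from one record. The following lemma gives a much smaller set of approximations that is adequate for all but a few cyclic frequencies.

For sequences of $\ell\times\ell$ matrices indexed by $\mathbb Z_n$, write
$$
\langle\mathbf X,\mathbf X'\rangle=n^{-1}\sum_k\operatorname{Re}\operatorname{tr}(\mathbf X_k\mathbf X_k'^*),\qquad \mathbf X^{(a)}_k=\mathbf X_{k-a}.
$$
In this subsection, $\|\cdot\|$ is the associated norm.

**Lemma 1.** *Fix $\ell$, positive numbers $\eta,C_1,\epsilon_1$, and $0<\beta<1/10$. Let $J\subset\mathbb Z_n$. Let $\mathcal K$ be a nonempty closed convex set of sequences that vanish off $J$ and satisfy $\eta\mathbf I\preceq\mathbf C_k\preceq C_1\mathbf I$ on $J$. There is a set $\mathcal K_0\subset\mathcal K$, with $\ln|\mathcal K_0|=O(n^{1-6\beta}\ln n)$, that has the following property.*

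*For each $\mathbf C\in\mathcal K$ there is $\tilde{\mathbf C}\in\mathcal K_0$ such that, for every $\mathbf X$ with $\|\mathbf X\|\le1$,*
$$
|\langle\mathbf E,\mathbf X^{(a)}\rangle|\le\epsilon_1\quad\text{for all but }O(n^{6\beta})\text{ shifts }a.
$$
*Here $\mathbf Q_k=\tilde{\mathbf C}_k^{-1}$ and $\mathbf E_k=\mathbf Q_k\mathbf C_k\mathbf Q_k-\mathbf Q_k$ on $J$, and both vanish off $J$.*

*Proof.* Put $m=\lfloor n^{1-6\beta}\rfloor$. Call $\mathbf E$ *uniform* if its projection on any $m$ Fourier frequencies of $\mathbb Z_n$ has norm at most $\epsilon_1/2$. Note that $\|\mathbf E\|=O(1)$.

First, uniformity suffices. Suppose that $r$ shifts violate the inequality. Their average with suitable signs, $\mathbf H=r^{-1}\sum\pm\mathbf X^{(a)}$, has $\|\mathbf H\|\le1$ and $\langle\mathbf E,\mathbf H\rangle>\epsilon_1$. It is obtained from $\mathbf X$ by a Fourier multiplier whose squared moduli sum to $n/r$. Outside its $m$ largest values, that multiplier has modulus at most $\sqrt{n/(rm)}$. Hence
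$$
\epsilon_1<\epsilon_1/2+\|\mathbf E\|\sqrt{n/(rm)},
$$
which gives $r=O(n^{6\beta})$.

Next, for each set of $m$ frequencies, take a net of small fixed mesh in the unit ball of sequences with that spectrum. The union $\mathcal D$ of these nets has $\ln|\mathcal D|=O(m\ln n)$. If $\mathbf E$ is not uniform, some $\mathbf H\in\mathcal D$ satisfies
$$
\langle\mathbf C-\tilde{\mathbf C},\mathbf{QHQ}\rangle=\langle\mathbf E,\mathbf H\rangle\ge\epsilon_1/4 .
$$
In that case, replace $\tilde{\mathbf C}$ by the nearest point of $\mathcal K$ to $\tilde{\mathbf C}+(\epsilon_1\eta^4/4)\mathbf{QHQ}$. Since $\|\mathbf{QHQ}\|\le\eta^{-2}$, this lowers $\|\mathbf C-\tilde{\mathbf C}\|^2$ by at least $\epsilon_1^2\eta^4/16$.

Starting from a fixed element of $\mathcal K$, we thus reach uniformity in $O(1)$ steps. Each step is determined by the current point and an element of $\mathcal D$. Let $\mathcal K_0$ consist of all points reachable in that many steps. ∎

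### C. Elementary Detectors

An elementary detector searches for lines of one kind with cyclic frequency in a closed arc $\mathcal A$. It uses cells $F_i=[u_i,u_i+\rho]$, $1\le i\le r$, where $|\mathcal A|<\rho/2$. Let $F_i'$ be the union of the partners of $F_i$ over $\alpha\in\mathcal A$. We require all $2r$ arcs $F_i,F_i'$ to be disjoint.

The other parameters are:

- numbers $\epsilon>0$ and $0<\eta\le1$;
- template values $c_i\in\mathbb C$ and noise levels $\sigma_i,\sigma_i'\ge3\eta$;
- a taper $w\in C_c^\infty(0,1)$ with $0\le w\le1$;
- a blanking level $h\ge1$ and an integer $q\ge1$.

The analysis then fixes a large block length $\ell$ and a small exponent $\beta$. Put
$$
I_0=\rho\sum_i\frac{|c_i|^2}{\sigma_i\sigma_i'},\qquad d=\ell\lfloor\rho n/\ell\rfloor .
$$

*Frequency bins.* Let $Y(\xi)=n^{-1/2}\sum_tw(t/n)x[t]e(-\xi t/n)$. Set $U_i(y)=Y(nu_i+y)$. Set $V_i(y)=Y(nu_i+y)$ in the ordinary case and $V_i(y)=\overline{Y(-nu_i-y)}$ in the conjugate case. Add independent $\mathcal{CN}(0,\eta)$ dither to each of these numbers that is used.

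The *candidates* are the $\alpha\in\mathcal A$ with $n\alpha\in\mathbb Z/q$. A candidate pairs $U_i(y)$ with $V_i(y-n\alpha)$ for $y=0,\dots,d-1$. Write $n\alpha=\nu+\ell a$, with $a\in\mathbb Z$ and $0\le\nu<\ell$, and form the blocks
$$
\mathbf U_{ik}=(U_i(\ell k+y))_{0\le y<\ell},\qquad \mathbf V^\nu_{ik}=(V_i(\ell k+y-\nu))_{0\le y<\ell}.
$$
The first are indexed by $J=\{0,\dots,d/\ell-1\}$ and the second by $J'=\bigcup_a(J-a)$. There are $O(1)$ values of $\nu$, and $\ell|J'|\le2d<n$ for large $n$. We regard $J$ and $J'$ as subsets of $\mathbb Z_n$.

*Blanking and gate.* Let $\psi(z)=z\chi(|z|/h)$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. We apply $\psi$ entrywise. The *gate* is open if, for all $i$ and $\nu$,
$$
\sum_{k\in J}\|\psi(\mathbf U_{ik})\|^2\le(\sigma_i-3\eta)d,\qquad\sum_{k\in J'}\|\psi(\mathbf V^\nu_{ik})\|^2\le(\sigma_i'-3\eta)d. \tag{3}
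$$

*Weights.* Let $\mathcal K_i$ consist of the sequences on $J$ with $\eta\mathbf I\preceq\mathbf C_k\preceq(4h^2\ell+\eta)\mathbf I$ and $\sum_k\operatorname{tr}\mathbf C_k\le\sigma_id$. Define $\mathcal K_i'$ likewise from $J'$ and $\sigma_i'$. Apply Lemma 1 to these sets with a sufficiently small constant $\epsilon_1$.

Choose one element from each resulting subset, and let $\mathbf Q_{ik},\mathbf Q'_{ik}$ be the inverses of its terms. Define the block diagonal matrix $\mathbf W$ by
$$
\mathbf W_{ik}=\frac{\bar c_i\,d}{\sigma_i\sigma_i'\Delta_i}\,\mathbf Q'_{i,k-a}\mathbf Q_{ik},\qquad\Delta_i=\sum_{k\in J}\operatorname{tr}(\mathbf Q'_{i,k-a}\mathbf Q_{ik}).
$$
Let $\mathcal W_\alpha$ be the set of all these matrices. Then $\ln|\mathcal W_\alpha|=O(n^{1-6\beta}\ln n)$.

For positive definite $d\times d$ matrices, the arithmetic-geometric mean inequality gives
$$
\operatorname{tr}(\mathbf Q'\mathbf Q)\ge d(\det\mathbf Q\det\mathbf Q')^{1/d}\ge\frac{d^3}{\operatorname{tr}\mathbf Q^{-1}\,\operatorname{tr}\mathbf Q'^{-1}}.
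$$
Hence $\Delta_i\ge d/(\sigma_i\sigma_i')$, and
$$
\|\mathbf W_{ik}\|\le\frac{|c_i|}{\eta^2},\qquad\sum_{i,k}c_i\operatorname{tr}\mathbf W_{ik}=(I_0+o(1))n. \tag{4}
$$

*Decision.* In each cell, cut $J$ into *segments* of $\lfloor n^\beta\rfloor$ blocks, separated by gaps of $\lceil n^{\beta/2}\rceil$ blocks. For a segment $\mathfrak s$ in cell $i$, put
$$
z_{\mathfrak s}(\mathbf W)=\sum_{k\in\mathfrak s}\psi(\mathbf V^\nu_{i,k-a})^*\,\mathbf W_{ik}\,\psi(\mathbf U_{ik}).
$$
Assign each segment independently to a training set with probability $n^{-\beta}$. Let $\mathbf W_\alpha\in\mathcal W_\alpha$ minimize
$$
\hat\Omega(\mathbf W)=n^\beta\sum_{\text{training}}|z_{\mathfrak s}(\mathbf W)|^2 .
$$
Let $Z_\alpha$ be the sum of $z_{\mathfrak s}(\mathbf W_\alpha)$ over the remaining segments. The detector lists $\alpha$ if the gate is open and
$$
|Z_\alpha|^2>(I_0+6\epsilon)\,n\ln n .
$$

### D. Analysis

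Let $U$ be a bin in the absence of the signal. By symmetry under rotations and reflection, the mean derivative of $\psi$ at $U$ is a real scalar. Collect these gains in diagonal matrices $\mathbf\Gamma,\mathbf\Gamma'$ for the two sides of a candidate. They are bounded by an absolute constant. The bin variances on each side sum to at most $2n$, and $\psi$ is the identity on $|z|\le h$. Markov's inequality therefore gives
$$
\|\mathbf I-\mathbf\Gamma\|_F^2+\|\mathbf I-\mathbf\Gamma'\|_F^2\le Cn/h^2, \tag{5}
$$
with $C$ absolute.

Let $\mathbf s_U,\mathbf s_V$ be the paired bins computed from $s$ alone, without dither. Put
$$
\mathbf R_\alpha=\mathbb E\,\mathbf s_U\mathbf s_V^*,\qquad m_\alpha(\mathbf W)=\operatorname{tr}(\mathbf W\mathbf\Gamma\mathbf R_\alpha\mathbf\Gamma').
$$

**Lemma 2.** *Take $\ell$ large enough and then $\beta$ small enough, depending only on the other detector parameters. The following hold uniformly over the inputs of Theorem 3.*

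1. *With probability tending to one, either the gate is closed or all candidates satisfy $|Z_\alpha-\gamma m_\alpha(\mathbf W_\alpha)|^2\le(I_0+5\epsilon)n\ln n$.*
2. *On any deterministic set of $n^{o(1)}$ candidates, $\max|Z_\alpha-\gamma m_\alpha(\mathbf W_\alpha)|=o(\sqrt{n\ln n})$ in probability.*

*Proof. Step 1: dependence between bins.* Let $\hat w(y)=n^{-1/2}\sum_tw(t/n)e(-yt/n)$. This function has period $n$, and for every $m$,
$$
|\hat w(y)|\le C_m\sqrt n\,(1+|y|)^{-m}\ \ (|y|\le n/2),\qquad\sum_{k=0}^{n-1}|\hat w(y+k)|^2\le n. \tag{6}
$$
For noise alone, $\mathbb E\,Y(\xi)\overline{Y(\xi')}=\int\hat w(\xi-nf)\overline{\hat w(\xi'-nf)}\,d\mu(f)$. Since $\mu(\mathbb T)\le1$, summing (6) under the integral gives
$$
\sum_{\text{pairs of bins at distance}\ \ge\lambda}|\text{covariance}|=O\big(n(1+\lambda)^{-m}\big) \tag{7}
$$
for every $m$.

Fix a candidate. By (7), the dither and (F2), we may treat the noise in the $U$-parts and $V$-parts of all segments as mutually independent, with unchanged marginals. The error in total variation is $O(n^{-10})$, which permits a union bound over the $O(n)$ candidates. We use this independent law for all statements about the $z_{\mathfrak s}$.

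*Step 2: variance for noise alone.* Each $z_{\mathfrak s}$ is circularly symmetric and is $O(n^\beta)$. Let $\Omega(\mathbf W)=\sum_{\mathfrak s}\mathbb E|z_{\mathfrak s}(\mathbf W)|^2$. Let $\mathbf C_{ik}$ and $\mathbf C'_{ik}$ be the covariances of $\psi(\mathbf U_{ik})$ and $\psi(\mathbf V^\nu_{ik})$, each increased by $\eta\mathbf I$.

Consider the covariances between blanked bins of different blocks. By (7) and (F1), their squared moduli sum to
$$
O(h^4\lambda^2n/\ell+h^2n/\lambda)
$$
on each side, for any $\lambda\ge1$. By Cauchy–Schwarz, their contribution to $\Omega$ is at most $\|\mathbf W\|^2$ times this quantity. Choosing $\lambda$ and then $\ell$ large, we obtain
$$
\Omega(\mathbf W)\le\sum_{i,k}\operatorname{tr}(\mathbf W_{ik}\mathbf C_{ik}\mathbf W_{ik}^*\mathbf C'_{i,k-a})+\epsilon n/2\le C_0n. \tag{8}
$$
The constant $C_0$ does not depend on $\beta$. Fix $\beta<1/10$ with $6\beta<\epsilon/C_0$.

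*Step 3: effect of the signal.* By (F3), with probability tending to one all the signal bins have modulus at most $\ln n$.

The real and imaginary parts of $\mathbf s_V^*\mathbf\Gamma'\mathbf W\mathbf\Gamma\mathbf s_U$ are quadratic forms in the symbols, of norm $O(1)$ and rank $O(n)$. Each is a difference of two squared seminorms with mean $O(n)$. By (F3), a deviation of $n^{1-\beta}$ has probability $O(\exp(-cn^{1-2\beta}))$. A union bound shows that, with probability tending to one,
$$
|\mathbf s_V^*\mathbf\Gamma'\mathbf W\mathbf\Gamma\mathbf s_U-m_\alpha(\mathbf W)|\le n^{1-\beta}\quad\text{for all }\alpha\text{ and }\mathbf W\in\mathcal W_\alpha. \tag{9}
$$

Condition on symbols with these two properties. The segments remain independent. The signal moves each blanked bin by $O(\sqrt\gamma\ln n)=O(n^{-1/5})$. It therefore changes the sums in (3), and sums of second moments of the $z_{\mathfrak s}$, by $o(n)$.

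The map $z\mapsto\mathbb E\psi(U+z)$ is odd and has bounded third derivatives. Thus it equals its linear part up to $O(|z|^3)$. The gaps and training segments contain $O(n^{1-\beta/2})$ bins, except with superpolynomially small probability. Together with (9), this shows that the mean of $Z_\alpha$, given the symbols and the training data, is
$$
\gamma m_\alpha(\mathbf W_\alpha)+O(\gamma n^{1-\beta/2}\ln^2n+\gamma^2n\ln^4n)=\gamma m_\alpha(\mathbf W_\alpha)+o(\sqrt n). \tag{10}
$$

*Step 4: most candidates have good weights.* For noise alone, the sums in (3) have variance $O(n)$, by (7) and (F1). If the mean of one of them exceeds its threshold by more than $\eta d$, the gate is closed with probability tending to one, and claim 1 holds.

Otherwise $(\mathbf C_{ik})_k\in\mathcal K_i$ and $(\mathbf C'_{ik})_k\in\mathcal K'_i$ for every $\nu$. Take the approximations of Lemma 1. Omitting the index $i$, we have
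$$
\sum_k\operatorname{tr}\big((\mathbf{QCQ})_k(\mathbf Q'\mathbf C'\mathbf Q')_{k-a}\big)=\Delta+n\langle\mathbf E,(\mathbf Q'\mathbf C'\mathbf Q')^{(a)}\rangle+n\langle\mathbf E',\mathbf Q^{(-a)}\rangle .
$$
The last two terms are $O(\epsilon_1n)$ for all but $O(n^{6\beta})$ shifts. Insert this in (8) and use $\Delta_i\ge d/(\sigma_i\sigma_i')$. For small $\epsilon_1$, all but $O(n^{6\beta})$ candidates satisfy $\min_{\mathcal W_\alpha}\Omega\le(I_0+\epsilon)n$. Call these candidates *good*.

*Step 5: training and testing.* The estimate $\hat\Omega(\mathbf W)$ is a sum of $O(n^{1-\beta})$ independent terms of size $O(n^{3\beta})$. Its mean is $\Omega(\mathbf W)+o(n)$. By Hoeffding's inequality, it differs from $\Omega(\mathbf W)$ by more than $\epsilon n$ with probability $O(\exp(-cn^{1-5\beta}))$. This permits a union bound over $\mathcal W_\alpha$ and $\alpha$. With probability tending to one, every good candidate therefore has $\Omega(\mathbf W_\alpha)\le(I_0+3\epsilon)n$.

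Now condition also on the training data. Each real projection of $Z_\alpha$ is a sum of independent terms of size $O(n^\beta)$, with variance at most $\Omega(\mathbf W_\alpha)/2+o(n)$. Apply Bernstein's inequality in a large fixed number of directions. A squared deviation from the mean larger than $(I_0+4\epsilon)n\ln n$ has probability $O(n^{-1-c})$ for a good candidate, with $c>0$. For any other candidate, (8) bounds this probability by $O(n^{-\epsilon/C_0})$. Both union bounds tend to zero. With (10), this proves claim 1.

By (8) alone, a deviation of $\delta\sqrt{n\ln n}$ has polynomially small probability for every fixed $\delta>0$. This proves claim 2. ∎

*Proof of Theorem 3.* A line $(\alpha_0,c)$ of the relevant kind contributes to $\mathbf R_\alpha$ the entries
$$
\int c(f)\,\hat w(\xi-nf)\,\overline{\hat w(\xi'-\delta-nf)}\,df,\qquad\delta=n(\alpha-\alpha_0), \tag{11}
$$
where $\xi,\xi'$ run over the points $nu_i+y$. Only entries within a block enter $m_\alpha$. If $\alpha$ is farther than $(\ln n)/n$ from $\alpha_0$, these entries are $o(1)$ by (6). A candidate that is this far from all lines thus has $\gamma m_\alpha=o(\sqrt{n\ln n})$. Lemma 2 gives part 1 for each elementary detector.

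Enumerate the elementary detectors with rational parameters and with tapers from a fixed sequence tending to $1$ in $L^2$. Run the first $i(n)$ of them and merge their lists. If $i(n)\to\infty$ slowly enough, part 1 remains true for every fixed $K$.

For part 2, it suffices to find one elementary detector that succeeds. By monotone convergence, choose $\eta$ such that
$$
I_\eta=\int_F\frac{|c(f)|^2}{(S(f)+8\eta)(S(\pi f)+8\eta)}\,df>\frac1\kappa .
$$
Then choose $\epsilon<I_\eta/3$ such that $\kappa(I_\eta-3\epsilon)^2>I_\eta+7\epsilon$.

Take short disjoint cells that nearly fill $F$, and a much shorter arc $\mathcal A$ with $\alpha$ in its interior. Let $c_i$ approximate the mean of $c$ on $F_i$. Let $\sigma_i$ and $\sigma_i'$ approximate $\mu(F_i)/\rho+8\eta$ and $\mu(F_i')/\rho+8\eta$. By Lebesgue differentiation and bounded convergence, we can arrange that $|I_0-I_\eta|\le\epsilon$ and that $\sum_i\int_{F_i}|c-c_i|^2$ is as small as we wish.

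By (6) and weak convergence on closed arcs, the means in (3) are eventually at most $(\sigma_i-5\eta)d$ and $(\sigma'_i-5\eta)d$. The gate is therefore open with probability tending to one.

Consider the candidate nearest to the line, so that $|\delta|\le1/q$. In cell $i$, split the density in (11) as $c_i+(c-c_i)$. By Parseval's identity, the first part differs from $c_i\mathbf I$ by a matrix of squared Frobenius norm at most
$$
d\,|c_i|^2\,n^{-1}\sum_t\big|w(t/n)^2e(-\delta t/n)-1\big|^2 .
$$
The tapered DFT is a contraction, so by (6) the second part has squared Frobenius norm at most $n\int_{F_i}|c-c_i|^2+o(n)$. The same estimate shows that other lines with the same limiting frequency contribute $o(n)$ to $m_\alpha$. The remaining lines contribute $o(n)$ as in part 1.

The bound on $\|\mathbf W\|$ in (4) does not depend on the size of the cells or on $w,q,h,\ell$. We may therefore choose the cells, and then $w,q,h$, so that (4), (5) and Cauchy–Schwarz give $|m_\alpha(\mathbf W)|\ge(I_\eta-3\epsilon)n$ for all $\mathbf W\in\mathcal W_\alpha$. By claim 2 of Lemma 2, with probability tending to one,
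$$
\frac{|Z_\alpha|^2}{n\ln n}\ge\kappa(I_\eta-3\epsilon)^2-o(1)>I_0+6\epsilon .
$$
The candidate is then listed. ∎

## V. Sensing Time Bounds

### A. Achievable Sensing Times

Pass $x$ through an FIR filter with response $H$ and keep every $N$th output. After a fixed rescaling, the result is a regular signal in noise from $\mathcal N_\infty$. The map $f\mapsto Nf$ is injective on the interior of the occupied band, so the images of $F$ and $\pi F$ are disjoint. Per unit of the original time, the integral in (2) becomes
$$
I_H=\int_F\frac{|c(f)H(f)H(\pi f)|^2}{S_H(f)S_H(\pi f)}\,df,\qquad S_H(f)=\sum_{k=0}^{N-1}(|H|^2S)(f+kB). \tag{12}
$$

**Corollary 1.** *Suppose that for every $\delta>0$ there is a sampler of rate $p$, drawn from finitely many possibilities, that yields the decimated outputs of finitely many FIR filters. Suppose that $\max_HI_H\ge I-\delta$ with probability at least $1-\delta$, for every noise in $\mathcal N_L$ and every transmission in the family or its $L^2$ closure. Then*
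$$
1/\tau(D,L)\ge\min(1,D/p)\,I .
$$

*Proof.* Operate the sampler for a fraction $\min(1,D/p)$ of the time. Run the detector of Theorem 3 on each output, and declare a transmission if some list is nonempty. The false alarm probability vanishes uniformly.

Any sequence of transmissions and noises has a subsequence along which the lines and noise measures converge. This follows from Helly's selection theorem and the weak compactness of $\mathcal N_L$. By Theorem 3, the worst-case miss probability has upper limit at most $\delta$ whenever $\kappa\min(1,D/p)(I-\delta)>1$. Let $\delta$ tend to zero slowly with $\gamma$. ∎

*Uniform sampling.* Take $H=1$ and $p=B$. Hölder's inequality gives
$$
\Big(\int_F|c|^{2/3}\Big)^3\le I_H\int_FS_H\int_{\pi F}S_H\le\frac{I_H}4\Big(\int_{F\cup\pi F}S_H\Big)^2. \tag{13}
$$
The last integral is at most $1$, so $I_H\ge I_{2/3}$. This proves achievability in part 3 of Theorem 2 and in the last statement of Theorem 1.

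*Multicoset sampling.* Let $\mathcal C\subset\{0,\dots,N-1\}$ have $M$ elements, and put $p=M/N$. Fix an arc $\mathcal B$ of length $B$, and let $f_0\in\mathcal B$ be congruent to $f$ modulo $B$. Consider
$$
H(f)=\frac1M\sum_{m\in\mathcal C}e(fm)\,e(-f_0m).
$$
The factor $e(fm)$, followed by decimation, selects a coset. The factor $e(-f_0m)$ has period $B$, so it can be applied after sampling. For $f\in\mathcal B$ we have $H(f+kB)=h_k$, where
$$
h_k=\frac1M\sum_{m\in\mathcal C}e(km/N),\qquad h_0=1,\qquad\sum_{k\ne0}|h_k|^2=\frac1p-1 .
$$

Suppose first that $\mathcal B$ is the occupied band. If $L=1$, then $S_H\le1/p$ and $I_H\ge p^2I_2$.

In general, we use a fine finite set of arcs $\mathcal B$ and replace each factor of $H$ by a Fejér mean, which is an FIR filter. The loss is arbitrarily small, uniformly over $\mathcal N_L$ for finite $L$. To see this, add a small constant to $S_H$ in (12). This lowers $I_H$ and changes our bound only slightly. It also makes $I_H$ continuous under bounded $L^2$ convergence of $H$, uniformly in $S\le L$.

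Corollary 1 now gives achievability in part 1 of Theorem 2 with $p=1$, and in part 2 with $p=D$.

*Randomized cosets.* For $1\le L\le N$, we must prevent the noise from concentrating where $|h_k|$ is large. Divide the frequencies modulo $B$ into many equal intervals, and draw an independent uniform $M$-subset $\mathcal C$ for each. Each factor $e(fm)$ becomes a filter whose delay depends on the interval. These filters do not depend on $\mathcal B$, so the sampler still has $M$ channels of rate $B$.

For every $k\ne0$, we have $\mathbb E|h_k|^2=(1/p-1)/(N-1)$. Let $\mathcal B$ be the occupied band, let $\Xi=B^{-1}\int_{\mathcal B}S_H$, and let $a\le L$ be the mean of $S$ on $\mathcal B$. Then
$$
\mathbb E\,\Xi\le a+\Big(\frac1p-1\Big)\frac{1-aB}{1-B}\le L+\Big(\frac1p-1\Big)b=\frac1{\varphi(p)} .
$$
The second inequality holds because $p\ge B$ makes the middle expression nondecreasing in $a$.

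The variable $\Xi$ is an average of bounded independent terms, one per interval. It therefore concentrates, uniformly over $\mathcal N_L$, as their number grows. Since $H=1$ on $\mathcal B$, inequality (13) applies and gives $I_H\ge1/(2B\Xi^2)$ for the flat family. After the same FIR approximation, Corollary 1 yields the left inequality in (1).

### B. Locating the Transmission

Decimation reveals cyclic frequencies only modulo $B$. Removing this ambiguity costs nothing to first order.

**Corollary 2.** *Each scheme of Section V-A can be supplemented by a burst of Nyquist samples, at the same average rate and with an arbitrarily small relative increase in sensing time. With probability tending uniformly to one, the receiver then returns a cyclic frequency of the transmission to within $O(\ln T/T)$, and a point within any prescribed fixed distance of its band.*

*Proof.* Append $n=\lfloor\delta T\rfloor$ Nyquist samples and increase the sensing time by $\lceil n/D\rceil$. As candidates, keep the grid points within $O(\ln T/T)$ of the $N$ preimages of a listed frequency. By Theorem 3, with probability tending to one they include the grid point nearest to the true line, and they lie in a deterministic set of size $O(\ln T)$.

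Partition $\mathbb T$ into arcs of small length $\rho$. For each candidate and each arc at distance at least $\rho$ from its partner, compute the one-cell statistic $Z_\alpha$ with $c_1=\sigma_1=\sigma_1'=1$ and $\eta=1/3$. Return the candidate and arc with the largest $|Z_\alpha|$.

The densities $c$ are uniformly bounded, precompact in $L^2$, and bounded away from zero in norm. For small $\rho$, the density is therefore close in mean square, on some admissible arc, to a constant bounded away from zero. For suitable $w,q,h$, the estimates following (11) then give $|m_\alpha|\ge c_0n$ at the true candidate, with $c_0>0$ uniform. They give $m_\alpha=o(n)$ when the candidate is farther than $(\ln n)/n$ from every line, or the arc is at distance at least $\rho$ from the band. By claim 2 of Lemma 2, all the errors are $o(\gamma n)$. ∎

### C. Lower Bounds

Identify $\mathbb C^T$ with $\mathbb R^{2T}$, and normalize covariances so that unit white noise has covariance $\mathbf I$. Let $\mathbf T(a)$ be the real form of the Toeplitz matrix with symbol $a$.

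Fix a pulse and a symbol law, and let $\omega$ denote the remaining parameters of the transmission. Choose a density $S_0\in\mathcal N_L$ that is bounded above and away from zero. Under the null hypothesis, the noise has density $S_0$. Under the alternative $\omega$, it has density $S_0-\gamma|G(\cdot-f_c)|^2$, which belongs to $\mathcal N_L$ for small $\gamma$. The two hypotheses then have the same power spectrum. Their covariances are $\mathbf T(S_0)$ and $\mathbf T(S_0)+\gamma\mathbf X_\omega$, where $\mathbf X_\omega$ comes from the cyclic feature.

Without loss of information, a given sampler is a matrix $\mathbf A$ with $\mathbf A\mathbf T(S_0)\mathbf A^{\mathsf T}=\mathbf I$. In particular, $\|\mathbf A\|=O(1)$. The sampled covariances are $\mathbf I$ and $\mathbf I+\mathbf K_\omega$, where $\mathbf K_\omega=\gamma\mathbf A\mathbf X_\omega\mathbf A^{\mathsf T}$ and $\|\mathbf K_\omega\|=O(\gamma)$.

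**Lemma 3.** *Fix a prior on $(S_0,\omega)$ under which $S_0$ has uniform positive upper and lower bounds. Suppose that, given $S_0$, the parameter $f_c$ (type A) or $(f_c,R)$ (type Q) has a uniformly bounded density. Suppose that, for some $\epsilon_0>0$ and all large $T$, every deterministic sampler in a given class satisfies*
$$
\mathbb P\big(\|\mathbf K_\omega\|_F^2\le4\gamma^2TI\big)\ge\epsilon_0 .
$$
*Then $\tau\ge1/I$ for that class, also when the sampler is drawn at random. The same conclusion holds if $\mathbb E\|\mathbf K_\omega\|_F^2\le4\gamma^2T(I+o(1))$ uniformly over the class.*

*Proof.* The last statement follows from the first by Markov's inequality, applied with any $I'>I$.

Let $T\le\kappa\Lambda/\gamma^2$ with $\kappa I=1-\epsilon<1$, and fix a sampler. For a set of $S_0$ of probability at least $\epsilon_0/2$, the event $\|\mathbf K_\omega\|_F^2\le4(1-\epsilon)\Lambda$ has conditional probability at least $\epsilon_0/2$. This is trivial if $T$ stays bounded. Fix such an $S_0$ and condition $\omega$ on that event, which keeps its density bounded.

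We show that the resulting mixture of alternatives tends to the null in total variation, uniformly over samplers. The sum of the two average error probabilities is then at least $\epsilon_0^2/4-o(1)$, and this bound survives averaging over the sampler.

*Reduction to Gaussian symbols.* The noise contains an independent white component of fixed level. Bounded variation gives $|g(t)|=O(1/(1+|t|))$. Hence the symbols at distance more than $T$ from the record contribute expected energy $O(\gamma)$ to it. Removing them changes its law by $o(1)$.

The other $O(T)$ symbols enter through a bounded operator. The record can therefore be generated, by adding independent noise, from the variables $\sqrt\gamma a_k+\zeta_k$, where the $\zeta_k$ are i.i.d. proper Gaussian with small fixed variance.

Replace $a_k$ by a Gaussian with the same first two moments. Relative to the law of $\zeta_k$, the two densities have Hermite expansions that agree through degree two. Their squared $L^2$ distance is thus $O(\gamma^3)$, and the Gaussian one is at least $1/2$. The $\chi^2$ divergence per symbol is $O(\gamma^3)$. Since $T\gamma^3\to0$, we may assume that all symbols are Gaussian.

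*Overlaps.* For any matrix $\mathbf M$,
$$
\mathbb E_\omega\big(\operatorname{tr}\mathbf M\mathbf X_\omega\big)^2=O(\|\mathbf M\|_F^2). \tag{14}
$$
For type A, up to a common phase, the complex entries of $\mathbf X_\omega$ are $e(f_c(t+u))r(t-u)$, with a fixed $r\in\ell^2$. Parseval's identity in $f_c$ separates the antidiagonals, and Cauchy–Schwarz on each gives (14).

For type Q, $\mathbf X_\omega$ is the sum of a matrix and its adjoint. Up to a common phase, the entries of that matrix are $e(Ru)e(f_c(t-u))r_R(t-u)$, with $|r_R|\le1$. Apply Parseval's identity in $f_c$, bound $|r_R|$ by $1$, and apply Parseval's identity in $R$.

For independent $\omega,\omega'$, inequality (14) gives $\mathbb E(\operatorname{tr}\mathbf K_\omega\mathbf K_{\omega'})^2=O(\gamma^2\Lambda)$. Hence $|\operatorname{tr}\mathbf K_\omega\mathbf K_{\omega'}|\le1/\Lambda$, except with probability $O(\gamma^2\Lambda^3)$.

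*Second moment.* Let $\mathcal L_\omega$ be the likelihood ratio. Under alternative $\omega$, its logarithm has mean $(1+o(1))\|\mathbf K_\omega\|_F^2/4$ and variance $\|\mathbf K_\omega\|_F^2/2$. Therefore
$$
\tilde{\mathcal L}=\mathbb E_\omega\big[\mathcal L_\omega\,1\{\ln\mathcal L_\omega\le(1-\epsilon/2)\Lambda\}\big]
$$
has mean $1-o(1)$ under the null. For pairs with small overlap, Gaussian integration gives
$$
\mathbb E_0\,\mathcal L_\omega\mathcal L_{\omega'}=\det(\mathbf I-\mathbf K_\omega\mathbf K_{\omega'})^{-1/2}=\exp\big(O(1/\Lambda+\gamma^2\Lambda)\big).
$$
By the truncation, the other pairs contribute $O(\gamma^2\Lambda^3e^{(1-\epsilon/2)\Lambda})=O(\gamma^\epsilon\Lambda^3)$ to $\mathbb E_0\tilde{\mathcal L}^2$. Thus $\tilde{\mathcal L}\to1$ in $L^2$, and $\mathbb E_\omega\mathcal L_\omega\to1$ in $L^1$. ∎

It remains to bound $\|\mathbf K_\omega\|_F$. Define $\tilde c(f)=\tilde c(\pi f)=|c(f)|$ for $f\in F$, and $\tilde c=0$ elsewhere. For a vector $z$ with Fourier transform $\hat z$, the formulas of Section II-B give
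$$
|z^{\mathsf T}\mathbf X_\omega z|\le2\int_F|c(f)\hat z(f)\hat z(\pi f)|\,df\le z^{\mathsf T}\mathbf T(\tilde c)z .
$$
If $\pm\mathbf K\preceq\mathbf M$, then $\|\mathbf K\|_F\le\|\mathbf M\|_F$, as one sees in an eigenbasis of $\mathbf K$. Consequently,
$$
\|\mathbf K_\omega\|_F\le\gamma\,\|\mathbf A\mathbf T(\tilde c)\mathbf A^{\mathsf T}\|_F. \tag{15}
$$
Below, $\mathbf P$ is the orthogonal projection on the row space of the sampler. Its rank is at most $2DT$.

We use the standard asymptotics of Toeplitz matrices [23]. A matrix $\mathbf T(a)$ is within $o(\sqrt T)$ of a circulant in Frobenius norm. Normalized traces of products of such matrices, and of inverses of those with symbols bounded away from zero, converge to the integral of the corresponding product of symbols. These facts extend from smooth to bounded symbols by Fejér approximation, since $\|\mathbf T(a)\|_F^2\le2T\int|a|^2$.

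*Lower bound in Theorem 1.* Let $1\le L\le N$. Choose $(B',L',b')$ close to $(B,L,b)$, with $B'>B$, $0<b'\le L'\le L$ and $L'B'+b'(1-B')\le1$. Let $\mathcal B$ be a uniformly random arc of length $B'$. Let $S_0$ equal $L'$ on $\mathcal B$ and $b'$ elsewhere. Given $\mathcal B$, draw $f_c$ uniformly among the carriers whose band lies in $\mathcal B$. For now, define $\varphi$ and $p^*=b'/(L'-b')$ with the primed levels.

Put $\mathbf\Pi=\mathbf T(1_{\mathcal B})$. On the range of $\mathbf P$, the null covariance is $b'\mathbf I+(L'-b')\mathbf{P\Pi P}$. Also $\tilde c\le1_{\mathcal B}/B$. Hence (15) gives
$$
\|\mathbf K_\omega\|_F^2\le\frac{\gamma^2}{B^2}\sum_i\varphi(\lambda_i)^2,
$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbf{P\Pi P}$. They lie in $[0,1]$ and obey two constraints.

First, $\mathbb E\,\mathbf\Pi=B'\mathbf I$, so $\mathbb E\sum_i\lambda_i\le2TB'D$. Second, at most $2DT$ of them are nonzero, and each is at most the corresponding eigenvalue of $\mathbf\Pi$. We have $\operatorname{tr}\mathbf\Pi=2TB'$ and $\operatorname{tr}(\mathbf\Pi-\mathbf\Pi^2)=o(T)$. Thus the $\lambda_i$ beyond the first $\lceil2T\min(D,B')\rceil$ sum to $o(T)$.

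Let $p_1=\min(1,p^*)$. Define $\Phi(\lambda)=\lambda\varphi(p_1)^2/p_1$ for $\lambda\le p_1$, and $\Phi=\varphi^2$ on $[p_1,1]$. The function $\varphi^2$ is concave beyond $p^*/2$, and its tangent at $p^*$ passes through the origin. So $\Phi$ is an increasing concave majorant of $\varphi^2$. Jensen's inequality gives
$$
\mathbb E\sum_i\varphi(\lambda_i)^2\le2T\min(D,B')\,\Phi\big(\max(D,B')\big)+o(T).
$$
Now $\Phi(\lambda)=\max_{\lambda\le p\le1}(\lambda/p)\varphi(p)^2$, so the main term equals $2TB'\max_{B'\le p\le1}\Psi(p)$. Apply Lemma 3 and let $(B',L',b')\to(B,L,b)$. This proves the right inequality in (1).

At $L=N$, that inequality reads $\tau\ge2/\min(D,B)$. Enlarging the noise class preserves this bound, which completes the proof of Theorem 1. ∎

*Lower bounds in Theorem 2.* In each part, choose a pulse and a symbol rate that nearly attain the relevant infimum. For type Q, draw $R$ uniformly from a short interval at that rate. The function $\tilde c$ is continuous in $L^2$ with respect to $(f_c,R)$. By the Frobenius bound above, varying these parameters in short intervals changes $\|\mathbf A\mathbf T(\tilde c)\mathbf A^{\mathsf T}\|_F$ by an arbitrarily small multiple of $\sqrt T$.

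For part 1, take $S_0=1$ and $f_c$ uniform on $\mathbb T$. Since $\mathbf T(\tilde c)^2\preceq\mathbf T(\tilde c^2)$, inequality (15) gives $\|\mathbf K_\omega\|_F^2\le\gamma^2\operatorname{tr}(\mathbf P\mathbf T(\tilde c^2))$. The average of $\mathbf T(\tilde c^2)$ over $f_c$ is $2\int_F|c|^2$ times the identity. The mean of $\|\mathbf K_\omega\|_F^2$ over $f_c$ is therefore at most $4\gamma^2TD\int_F|c|^2$, and Lemma 3 applies.

For part 2, take $S_0=1$. Choose one of the $N$ slices $[kB,(k+1)B)$ uniformly, and draw $f_c$ close to its center. The converter acts on each $\mathbf x(f)$ through a projection of rank at most $M$. With probability at least $1/N$, the $k$th diagonal entry of this projection is at most $D$. In that case, $\|\mathbf{PMP}\|_F\le D\|\mathbf M\|_F$ for every $\mathbf M$ supported on the DFT bins of that slice.

The matrix $\mathbf T(\tilde c)$ is within an arbitrarily small multiple of $\sqrt T$ of such a matrix. Its squared Frobenius norm is at most $4T\int_F|c|^2$. Lemma 3 applies with $I$ arbitrarily close to $D^2I_2$.

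For part 3, it suffices to consider the full record. Fix a reference carrier, let $\tilde c$ refer to it, and draw $f_c$ close to it. Take
$$
S_0=(1-\delta)\frac{\tilde c^{2/3}}{\int\tilde c^{2/3}}+\delta .
$$
Then
$$
\frac1{2T}\big\|\mathbf T(S_0)^{-1/2}\mathbf T(\tilde c)\mathbf T(S_0)^{-1/2}\big\|_F^2\ \to\ \int\frac{\tilde c^2}{S_0^2}\le\frac{8\big(\int_F|c|^{2/3}\big)^3}{(1-\delta)^2}.
$$
By (15), Lemma 3 applies with $I$ arbitrarily close to $I_{2/3}$. ∎

## VI. Numerical Example

We evaluate Theorem 1 for $N=64$ and $D=7/64$, the compression used in one of the experiments of [11]. In every column below, the two sides of (1) agree. The entries are values of the limiting formulas, not simulations.

| Noise peak $L$ | 1 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|
| Active channels $Np^\circ$ | 64 | 20 | 8 | 7 | 7 | 7 |
| Fraction of time active | 0.11 | 0.35 | 0.88 | 1 | 1 | 1 |
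| $\tau(D,L)/\tau(1,L)$ | 9.14 | 6.63 | 3.61 | 1.93 | 1.28 | 1 |

At $L=1$, the best fixed seven-channel converter needs about 84 times the Nyquist sensing time, against 9.14 times for the best sampler. For $L\ge71/8$, seven continuously operating channels with randomized cosets are optimal. At $L=64$, one channel already matches Nyquist sampling.

## VII. Conclusion

For one weak transmission with a single cyclic feature, the cost of nonadaptive linear sub-Nyquist sampling depends on how far the stationary Gaussian noise can concentrate in frequency. Below a white level, fixed converters pay the square of the unavoidable loss. Under a power constraint alone, sampling at the bandwidth of the transmission loses nothing to first order in the worst case. For flat spectra, Theorem 1 describes the transition between these cases, up to the rounding of the number of channels. Adaptive samplers, the joint use of several cyclic features, and an efficient version of the detector remain open.
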